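# Econometric Inference on a Large Bayesian Game with Heterogeneous Beliefs and Unknown Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from one play of a large Bayesian game usually assumes that no player learns anything about the payoff shocks of the others. Under this assumption, Kojevnikov and Song (2023) obtained an asymptotically valid confidence region that allows for heterogeneous beliefs. We weaken their assumptions on beliefs and information and construct a region that is valid for every number of players. If the interaction strength is below one, the region is valid under all information structures at once, and it shrinks at the rate $\sqrt{(\ln d)/d}$ in the neighborhood size $d$. This rate is minimax optimal, logarithm included, even under a common prior. For stronger interactions, the same rate holds if each player shares information with a small enough fraction of each neighborhood. The threshold on interactions is exact, and the admissible fraction is sharp up to a constant factor.

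## 1. Introduction

People who affect one another's payoffs usually know something about one another. Classmates talk, neighbors watch each other, and firms read the same reports. A researcher who observes their choices on a single network rarely knows who learned what. Shared information makes the choices dependent in an unknown way, and there are no independent copies of the game over which to average.

Kojevnikov and Song (2023), hereafter KS, developed inference for a single large game without a common prior. Following Kalai (2004) and Deb and Kalai (2015), they bound each player's hindsight regret and turn the bound into moment inequalities. Their main theorem states that a bootstrap confidence region is uniformly asymptotically valid. The argument requires each player to observe no shock but her own, so that actions are independent given the covariates. KS list this restriction among the problems they leave open.

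This paper removes the restriction where it can be removed and shows where it cannot. Let $d$ be the smallest neighborhood size and $L$ the interaction strength. Each player may overstate probabilities by a factor $K\ge 1$ and may miss her best response by $b\ge0$. The *overlap* is the largest fraction of a neighborhood whose information is linked to that of one player.

First, we replace asymptotic validity by validity in every finite sample, with no nondegeneracy condition and any number of instruments (Theorem 2.1). Second, we bound the slack that the critical value needs when information is shared (Theorem 2.2). Third, we prove matching lower bounds (Theorem 3.1). The table summarizes the results, with $\epsilon>0$ depending only on $L$ and the confidence level.

| Information | Interactions | Order of the slack |
|---|---|---|
| Private, as in KS | any $L$ | $b+\sqrt{\ln(eK)/d}$ |
| Unrestricted | $L<1$ | $b+\sqrt{\ln(Kd)/d}$, minimax optimal |
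| Overlap at most $\epsilon/\ln(eK)$, $d$ large | any $L$ | $b+\sqrt{\ln(Kd)/d}$ |
| Overlap up to $1/(1+\lfloor\log_2K\rfloor)$ | $L\ge1$ | no valid region shrinks in every design |

The main idea is a self-bounding inequality. Information can change a player's choice only if her shock leaves her nearly indifferent. The width of this band of indifference is controlled by the fluctuation of her neighbors' average action. That fluctuation is in turn controlled by the number of neighbors inside their own bands, which depends only on the independent shocks. Closing this loop in a high moment shows that neighborhood averages concentrate even though the actions are dependent.

Robustness to information has been studied through the Bayes correlated equilibria of Bergemann and Morris (2016). Magnolfi and Roncoroni (2023) use this concept for inference when players know at least their own payoffs, as we assume, but they observe many independent games. For large games, Menzel (2016) gives asymptotic results for exchangeable aggregate games under complete, private and intermediate information. Canen, Schwartz and Song (2020) let players observe their neighbors' types in a model with quadratic utilities. Xu (2018) and Qi (2026) impose weak interactions together with private information and rational expectations.

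Finite-sample inference in incomplete models is developed by Kaido and Zhang (2025) for independent observations, and by Li and Henry (2026) for models given by a support restriction. Gao and Li (2026) obtain finite-sample inference from one pairwise stable network. Our inequality (A.1) is related to their device of bounding endogenous choices by events that involve only the shocks. In their model, each choice responds to the realized choices of others, whereas here it responds to an unobserved belief. To our knowledge, no earlier work gives a shrinking confidence region, or an optimal rate, for one network game under unrestricted information.

Some ingredients come from game theory. Weinstein and Yildiz (2007) showed that contracting best responses limit the effect of higher-order beliefs. Oyama and Tercieux (2010) measure departures from a common prior by likelihood ratios. The signals in our lower bound use the pooling idea of Kamenica and Gentzkow (2011).

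Section 2 presents the model, the procedure and its guarantees. Section 3 gives the lower bounds, and Section 4 concludes. The theorems are proved in the Appendices.

## 2. A Large Bayesian Game with Unknown Information

### 2.1. The Setup

Each player $i\in N=\{1,\dots,n\}$ chooses $Y_i\in\{0,1\}$. Her gain from choosing 1 rather than 0 is
$$
u_i=v_{1i}(\theta_0)+v_{2i}(\theta_0)\bar Y_i+\eta_i,\qquad \bar Y_i=\sum_j w_{ij}Y_j .
$$
The weights are known and nonnegative, with $w_{ii}=0$ and $\sum_jw_{ij}=1$. The known functions $v_{1i}$ and $v_{2i}$ of $\theta\in\Theta$ may involve covariates. The objective probability $P$ is conditional on the covariates and the network. The researcher observes one realization of $Y=(Y_i)_{i\in N}$.

**Assumption 2.1 (Independent Shocks).** The $\eta_i$ are independent under $P$. The distribution function of $\eta_i$ is $F_{i,\theta_0}$, and it has a density bounded by one.

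For a bounded density, the bound of one is a choice of payoff units. Define
$$
G_i(z;\theta)=1-F_{i,\theta}\big(-v_{1i}(\theta)-v_{2i}(\theta)z\big),\qquad L_i=|v_{2i}(\theta)|,\qquad \omega_i=\Big(\sum_jw_{ij}^2\Big)^{1/2}.
$$
With equal weights on $n(i)$ neighbors, $\omega_i=n(i)^{-1/2}$. In the usual logit units, $L_i<1$ means that the peer coefficient is below 4 in absolute value.

### 2.2. Beliefs and Information

Player $i$'s information is an arbitrary $\sigma$-field $\mathcal I_i$ with respect to which $\eta_i$ and $Y_i$ are measurable. It may contain other players' shocks, noisy signals, and devices that select an equilibrium.

**Assumption 2.2 (Heterogeneous Beliefs).** There are a known $K\ge1$ and known functions $b_i(\theta)\ge0$ with the following property. For each $i$, some random variable $\Lambda_i\in[0,K]$ with $E[\Lambda_i\mid\mathcal I_i]=1$ satisfies, at $\theta_0$,
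$$
(2Y_i-1)\big(v_{1i}+v_{2i}E[\Lambda_i\bar Y_i\mid\mathcal I_i]+\eta_i\big)\ge-b_i\quad\text{a.s.}
$$

Thus $Y_i$ is within $b_i$ of a best response to some belief whose density $\Lambda_i$, relative to the correct posterior, is at most $K$. Beliefs need not be mutually consistent or treat the shocks as independent. The case $K=1$, $b_i=0$ covers every Bayesian Nash equilibrium of every information structure, including complete information with any selection rule.

The assumption also covers the beliefs allowed by KS. They show (Section 2.2 and Appendix B) that their assumptions imply
$$
P\big((2Y_i-1)u_i\ge-b_i\mid\mathcal I_i\big)\ge1-\rho',\qquad b_i=L_i\omega_i\sqrt{\ln(1/\rho)/2}. \tag{2.1}
$$
Here $\rho$ is their belief parameter, with $\rho'=\rho$ in their main text and $\rho\le\rho'<1$ in their Appendix. Let $\Lambda_i$ be the indicator of the event in (2.1), divided by its conditional probability. Then Assumption 2.2 holds with $K=1/(1-\rho')$.

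**Definition 2.1.** Information is *private* if the $\mathcal I_i$ are mutually independent. It has *overlap at most* $\kappa$ if there is a reflexive, symmetric relation $\sim$ on $N$ such that each $\mathcal I_j$ is independent of $\bigvee_{l\not\sim j}\mathcal I_l$, and
$$
\sum_{l\sim j}w_{il}\le\kappa\quad\text{for all } i,j.
$$

For example, suppose that $w_{ij}\le1/d$ and that players communicate freely within disjoint groups of size at most $\kappa d$. Then the overlap is at most $\kappa$. The researcher need not know the groups. Every information structure has overlap at most one.

### 2.3. Inference on Large Social Interactions

#### 2.3.1. The Procedure

Fix $\alpha\in(0,1)$.

*A. The Test Statistic.* Choose instruments $g_{i\ell}\in[-1,1]$, $\ell=1,\dots,m$, as functions of the covariates and the network. Let
$$
T(\theta)=\max_{\ell\le m}\Big|\frac1n\sum_i g_{i\ell}\big(Y_i-G_i(\bar Y_i;\theta)\big)\Big|.
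$$

*B. The Slack.* For each $\theta$, let $\lambda(\theta)$ be any of the following expressions whose conditions hold. The choice must not depend on $Y$. If none applies, set $\lambda(\theta)=1$.

**(P) Private information.** Take
$$
\lambda=\frac1n\sum_i\Big(b_i+L_i\omega_i\sqrt{\ln(4K/\alpha)}\Big).
$$

**(U) Unrestricted information.** Choose a number $d\ge1$ and an even integer $q\ge2$, and let $\gamma=(4Kd/\alpha)^{1/q}$. If the matrix $\mathbf A=(L_iw_{ij})$ has spectral radius below $1/\gamma$, take
$$
\lambda=\frac{2\gamma}{n}\sum_i\bar s_i+\frac1d,\qquad
\bar s=(I-\gamma\mathbf A)^{-1}\Big(b_i+2L_i\omega_i\sqrt q+\frac{L_i}{d}\Big)_{i\in N}.
$$

**(O) Overlap at most $\kappa$.** Suppose that $w_{ij}\le1/d$, $L_i\le L$ and $b_i\le b$ for all $i,j$. Let $p$ and $q$ be the smallest even integers with $2^p\ge4K/\alpha$ and $2^q\ge4Kd/\alpha$. If $pq/d\le\kappa\le1$ and $240L\sqrt{p\kappa}\le1$, take
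$$
\lambda=5b+204L\sqrt{q/d}+1/d .
$$

*C. The Confidence Region.* Let
$$
CS=\{\theta\in\Theta:T(\theta)\le c(\theta)\},\qquad c(\theta)=\lambda(\theta)+H,\qquad H=\sqrt{\frac{\ln(4m/\alpha)}{2n}}.
$$
The procedure requires neither resampling nor the computation of an equilibrium.

#### 2.3.2. Finite-Sample Validity and Precision

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then, for every $n$, every $m$ and every network,*
$$
P(\theta_0\in CS)\ge1-\alpha .
$$
*In case (P), up to $n_0$ unidentified players may violate Assumption 2.2, provided that $n_0/n$ is added to $\lambda$.*

Case (P) is the setting of KS, with a bounded density in place of their quasi-concave one. It strengthens their theorem in three ways.

- Coverage holds for each $n$, and $m$ may grow with $n$.
- No eigenvalue condition is needed. KS bound below the smallest eigenvalue of each matrix $\operatorname{Var}(Y_i)g_ig_i^\top$. These matrices have rank at most one, so that condition, as stated, requires $m=1$.
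- The slack vanishes as the neighborhoods grow, for fixed $\rho$. The two residuals of KS differ by at least $\rho$ whenever $v_{2i}\neq0$.

Cases (U) and (O) have no counterpart in KS. To describe the size of the region, define the observable distance
$$
\Delta(\theta,\theta')=\max_{\ell\le m}\Big|\frac1n\sum_ig_{i\ell}\big(G_i(\bar Y_i;\theta)-G_i(\bar Y_i;\theta')\big)\Big|.
$$

**Theorem 2.2.** *Any $\theta,\theta'\in CS$ satisfy $\Delta(\theta,\theta')\le c(\theta)+c(\theta')$. Suppose further that $w_{ij}\le1/d$ with $d\ge2$, and that $L_i\le L$ and $b_i\le b$ on $\Theta$. There are $C,\epsilon>0$, depending only on $L$ and $\alpha$, such that one can take*
$$
\lambda(\theta)\le C\Big(b+\sqrt{\ln(Kd)/d}\Big)
$$
*in each of the following cases:*

*(a) $L<1$, and information is unrestricted;*

*(b) $L$ is arbitrary, the overlap is at most $\epsilon/\ln(eK)$, and $\ln^3(eKd)\le\epsilon d$.*

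Since $n>d$, the term $H$ does not affect this rate when $m$ is at most a power of $d$. Suppose that the instruments are relevant, in the sense that $\Delta(\theta,\theta')$ is at least a constant multiple of $\|\theta-\theta'\|$. Then the rate also bounds the diameter of $CS$.

### 2.4. Extension to General Payoffs and Action Sets

Let the action set $A$ have $k\ge2$ elements. The payoffs $u_i(a,y_{-i};\eta_i)$ and the law of the shock $\eta_i$, which may now be a vector, are known up to $\theta$. Let $c_{ij}$ bound the change in $u_i(a,y_{-i};\eta)-u_i(a',y_{-i};\eta)$ caused by changing $y_j$, uniformly in all other arguments. Write $\mathbf C=(c_{ij})$, with $c_{ii}=0$ and rows $c_i$.

For a distribution $\nu$ of $y_{-i}$, let $u_i(a,\nu;\eta)$ be the expected payoff. Let $\operatorname{gap}_i(\nu,\eta)$ be the payoff difference between the best and second-best actions.

**Assumption 2.3.** The shocks are independent, and $P(\operatorname{gap}_i(\nu,\eta_i)\le t)\le t$ for all $i$, $\nu$ and $t\ge0$. For each $i$, some $\Lambda_i\in[0,K]$ with $E[\Lambda_i\mid\mathcal I_i]=1$ satisfies
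$$
E\big[\Lambda_i\{u_i(Y_i,Y_{-i};\eta_i)-u_i(a,Y_{-i};\eta_i)\}\mid\mathcal I_i\big]\ge-b_i\quad\text{a.s., for all }a\in A.
$$

The multinomial logit model satisfies the gap condition for every $k$. An action with choice probability $\pi$ wins by more than $t$ with probability $\pi e^{-t}/(\pi e^{-t}+1-\pi)\ge\pi e^{-t}$, so the gap exceeds $t$ with probability at least $e^{-t}$.

Let $G_{ia}(y_{-i};\theta)$ be the probability that $a$ is the best response to a fixed $y_{-i}$. For instruments $g_{i\ell}:A\to[0,1]$, redefine
$$
T(\theta)=\max_{\ell\le m}\Big|\frac1n\sum_i\Big(g_{i\ell}(Y_i)-\sum_ag_{i\ell}(a)G_{ia}(Y_{-i};\theta)\Big)\Big|.
$$
Take $d,q,\gamma$ as in (U), and let $h_i=k^{2/q}\sqrt q\,\|c_i\|_2$.

**Theorem 2.3.** *Suppose that Assumption 2.3 holds. Then $P(\theta_0\in CS)\ge1-\alpha$ with $\lambda=(2\gamma/n)\sum_i\bar s_i+1/d$ in each of the following cases:*

*(a) information is private, and $\bar s_i=b_i+h_i$;*

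*(b) information is unrestricted, $\mathbf C$ has spectral radius below $1/\gamma$, and*
$$
\bar s=(I-\gamma\mathbf C)^{-1}\big(b_i+3h_i+\|c_i\|_1/d\big)_{i\in N}.
$$

With $q$ of order $\ln(kKd/\alpha)$, the number of actions enters only through its logarithm. The action set may therefore grow with the game.

## 3. The Limits of Inference

A *location design* is a game of Section 2.1 with the following features. The shocks are uniform on $[-1/2,1/2]$, and $\Theta=[-1/4,1/4]$. At least half of the players, called *followers*, have
$$
u_i=\theta+\beta(\bar Y_i-\mu)+\eta_i,
$$
where $\beta\in[0,1/4]$ and $\mu\in[0,1]$ are known. The parameter enters no other payoff.

With the indicator of being a follower as the only instrument, $\Delta(\theta,\theta')\ge|\theta-\theta'|/2$. Hence $CS$ has diameter at most $4\sup_\theta c(\theta)$.

A design has *ambiguity* $a$ if two parameter values at least $a$ apart generate the same law of $Y$, each under some information and play that satisfy Assumption 2.2 with $b_i=b$. Any region with coverage $1-\alpha$ under both then contains both values with probability at least $1-2\alpha$.

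**Theorem 3.1.** *(i) For each $L>0$ there is $\epsilon_L>0$ with the following property. Let $d\ge11^4$ be an integer, $1\le K\le e^d$, $0\le b\le1/4$ and $n\ge6d^2$. Then some location design with $w_{ij}\le1/d$ and $L_i\le L$ has ambiguity*
$$
\epsilon_L\Big(b+\sqrt{\ln(Kd)/d}\Big).
$$

*(ii) Let $K\ge1$, $b=0$ and $J=1+\lfloor\log_2K\rfloor$. For all integers $d\ge1$ and $n\ge2J(d+1)$, some location design with $w_{ij}\le1/d$ and $L_i\le1$ has ambiguity $1/8$, using only information with overlap at most $1/J$.*

For $\alpha<1/2$, part (i) shows that the rate in Theorem 2.2(a) is minimax optimal over location designs, however many players are observed. The logarithm is necessary even for exact equilibria under a common prior.

Part (ii) with $K=1$ shows that $L<1$ cannot be weakened to $L\le1$. For general $K$, it shows that the overlap allowed in Theorem 2.2(b) has the largest possible order.

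## 4. Conclusion

Private information is not necessary for inference on one large game with heterogeneous beliefs. It can be dropped entirely when interactions are weak, and replaced by limited overlap when they are strong. Without either restriction, consistent inference can be impossible.

The results have limitations. The constants in (U), and especially in (O), are conservative, so these regions are informative only for large neighborhoods. In the setting of KS, their bootstrap region may be smaller in a given sample. The lower bounds concern worst-case networks, and particular networks may permit faster rates. Finally, we maintain that the shocks are independent under the objective probability.

## Appendices

### A. Proofs of Theorems 2.1 and 2.2

In the proof of Theorem 2.1, all quantities are evaluated at $\theta_0$. For a random variable, $\|\cdot\|_q$ is the $L^q(P)$ norm. Given nonrandom *centers* $z_i\in[0,1]$, define
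$$
D_i=\bar Y_i-z_i,\qquad \xi_i=v_{1i}+v_{2i}z_i+\eta_i,\qquad Y_i^0=1\{\xi_i\ge0\},\qquad M_i=|\xi_i|\,1\{Y_i\ne Y_i^0\}.
$$
The $\xi_i$ are independent with densities at most one, and $EY_i^0=G_i(z_i)$. For every outcome and every $t\ge0$,
$$
1\{\xi_i>t\}-1\{M_i>t\}\le Y_i\le1\{\xi_i\ge-t\}+1\{M_i>t\}. \tag{A.1}
$$
We also use Markov's inequality in the following form. For a probability vector $w$ and numbers $x_j\ge0$,
$$
\tau=\Big(d\sum_jw_jx_j^q\Big)^{1/q}\quad\Longrightarrow\quad\sum_jw_j1\{x_j>\tau\}\le\frac1d. \tag{A.2}
$$

**Lemma A.1.** *For every $p\ge1$, almost surely,*
$$
M_i\le b_i+L_i\big|E[\Lambda_iD_i\mid\mathcal I_i]\big|\le b_i+L_i\big(K\,E[|D_i|^p\mid\mathcal I_i]\big)^{1/p}.
$$

*Proof.* Assumption 2.2 says that $(2Y_i-1)(\xi_i+v_{2i}E[\Lambda_iD_i\mid\mathcal I_i])\ge-b_i$. When $Y_i\ne Y_i^0$, we have $(2Y_i-1)\xi_i=-M_i$. Otherwise $M_i=0$. This proves the first inequality. The second follows from Jensen's inequality for the conditional density $\Lambda_i$, together with $\Lambda_i\le K$. ∎

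**Lemma A.2.** *(a) For any numbers $t_i\ge0$, with probability at least $1-\alpha/2$,*
$$
T\le H+\frac1n\sum_i\big(t_i+1\{M_i>t_i\}+L_i|D_i|\big).
$$
*(b) For any $p,q,d\ge1$, with probability at least $1-\alpha$,*
$$
T\le H+\frac1d+\frac1n\sum_i\Big((4d/\alpha)^{1/q}\|M_i\|_q+(4/\alpha)^{1/p}L_i\|D_i\|_p\Big).
$$

*Proof.* (a) Let $(g_i)$ be one of the $2m$ vectors $\pm(g_{i\ell})$. Put $\tilde Y_i=1\{\xi_i\ge-t_i\}$ if $g_i\ge0$, and $\tilde Y_i=1\{\xi_i>t_i\}$ otherwise. The density bound gives $|E\tilde Y_i-G_i(z_i)|\le t_i$ and $|G_i(\bar Y_i)-G_i(z_i)|\le L_i|D_i|$. By (A.1),
$$
g_i\big(Y_i-G_i(\bar Y_i)\big)\le g_i(\tilde Y_i-E\tilde Y_i)+t_i+1\{M_i>t_i\}+L_i|D_i|.
$$
The $\tilde Y_i$ are independent. By Hoeffding's inequality, the average of the first terms on the right exceeds $H$ with probability at most $e^{-2nH^2}=\alpha/(4m)$. A union bound gives (a).

(b) Take $t_i=(4d/\alpha)^{1/q}\|M_i\|_q$, so that $P(M_i>t_i)\le\alpha/(4d)$. The average of the indicators then exceeds $1/d$ with probability at most $\alpha/4$. By the Markov and Minkowski inequalities, $\sum_iL_i|D_i|$ exceeds $(4/\alpha)^{1/p}\sum_iL_i\|D_i\|_p$ with probability at most $\alpha/4$. ∎

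**Proof of Theorem 2.1.** The choice $\lambda=1$ is valid because $T\le1$. We treat the three other cases in turn.

***Case (P).*** Take $z_i=E\bar Y_i$. Then $D_i$ is independent of $\mathcal I_i$, and Hoeffding's lemma gives $Ee^{xD_i}\le e^{x^2\omega_i^2/8}$ for all real $x$. By Jensen's inequality,
$$
\exp\big(xE[\Lambda_iD_i\mid\mathcal I_i]\big)\le Ke^{x^2\omega_i^2/8}.
$$
Optimizing over $x$ of either sign and applying Lemma A.1 gives
$$
M_i\le t_i:=b_i+L_i\omega_i\sqrt{(\ln K)/2}\quad\text{a.s.}
$$
The indicators in Lemma A.2(a) therefore vanish, except for those of the at most $n_0$ exempt players.

Let $W=\sum_iL_i|D_i|/\sum_iL_i\omega_i$, with $W=0$ if all $L_i$ vanish. Otherwise $W$ is a convex combination of the variables $|D_i|/\omega_i$. In both cases $Ee^{xW}\le2e^{x^2/8}$ for $x>0$, so $P(W>y)\le2e^{-2y^2}$. This bound equals $\alpha/2$ at $y=\sqrt{\ln(4/\alpha)/2}$. Lemma A.2(a) now gives the result, because
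$$
\sqrt{(\ln K)/2}+\sqrt{\ln(4/\alpha)/2}\le\sqrt{\ln(4K/\alpha)}.
$$

***Case (U).*** Let $z_i\in[0,1]$ minimize $z\mapsto\|\bar Y_i-z\|_q$, and put $s_i=b_i+L_i\|D_i\|_q$. Lemma A.1 gives $\|M_i\|_q\le K^{1/q}s_i$. By Lemma A.2(b) with $p=q$, it suffices to show that $s\le\bar s$ coordinatewise.

Fix $i$ and numbers $r_j>s_j$. Define
$$
\tau=\Big(d\sum_jw_{ij}(M_j/r_j)^q\Big)^{1/q},\qquad
\Xi=\sup_x\Big|\sum_jw_{ij}\big(1\{\xi_j/r_j\ge x\}-P(\xi_j/r_j\ge x)\big)\Big|.
$$
Then $\|\tau\|_q\le(dK)^{1/q}\le\gamma$, and $\|\Xi\|_q\le2\sqrt q\,\omega_i$ by Lemma D.1(a).

The density bound shows that, simultaneously for all $t\ge0$, both $\sum_jw_{ij}1\{\xi_j\ge-tr_j\}$ and $\sum_jw_{ij}1\{\xi_j>tr_j\}$ lie within $t\sum_jw_{ij}r_j+\Xi$ of $\sum_jw_{ij}EY_j^0$. We may therefore substitute the random value $t=\tau$. By (A.1) and (A.2),
$$
\Big|\bar Y_i-\sum_jw_{ij}EY_j^0\Big|\le\tau\sum_jw_{ij}r_j+\Xi+\frac1d .
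$$
By the choice of $z_i$, the $L^q$ norm of the left side is at least $\|D_i\|_q$. Taking norms and letting $r_j\downarrow s_j$, we obtain
$$
s_i\le\gamma(\mathbf As)_i+b_i+2L_i\omega_i\sqrt q+L_i/d .
$$
The matrix $(I-\gamma\mathbf A)^{-1}=\sum_{l\ge0}(\gamma\mathbf A)^l$ has nonnegative entries. Hence $s\le\bar s$.

***Case (O).*** Take $z_i=E\bar Y_i$, and let $s=\max_j\|M_j\|_q$, which is finite by Lemma A.1. Note that $4\le p\le q$, and that each of $K^{1/p}$, $(4/\alpha)^{1/p}$, $d^{1/q}$ and $(4d/\alpha)^{1/q}$ is at most 2.

Fix $i$ and write $w_j=w_{ij}$. For $B\subset N$, let $w(B)=\sum_{j\in B}w_j$ and
$$
Z_j=Y_j-Y_j^0,\qquad \zeta_j=|Z_j-EZ_j|\le2,\qquad V(B)=\sum_{j\in B}w_j\zeta_j .
$$

*Step 1: few players in any set deviate from $Y^0$.* Let $\tau=(d\sum_jw_jM_j^q)^{1/q}$, so that $\|\tau\|_q\le2s$. We have $|Z_j|\le1\{|\xi_j|\le\tau\}+1\{M_j>\tau\}$. Lemma D.1(b) and (A.2) give
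$$
\Big\|\sum_{j\in B}w_j|Z_j|\Big\|_q\le12w(B)s+\frac{q+4}{d}.
$$
Since $\zeta_j\le|Z_j|+E|Z_j|$ and $2q+10\le5q$,
$$
\|V(B)+2/d\|_q\le24w(B)s+5q/d .
$$
Put $V=V(N)$, $V_j=V(\{l:l\sim j\})$ and $a=24\kappa s+5q/d$. Then
$$
\|V_j\|_q\le a,\qquad\|V+2/d\|_q\le a/\kappa. \tag{A.3}
$$

*Step 2: the deviations largely cancel.* Let $S=\sum_{j\not\sim i}w_j(Z_j-EZ_j)$ and $h=p/2$. Expand $ES^p$ over tuples $(j_1,\dots,j_p)$. Join two distinct positions of a tuple when their players are related by $\sim$. Since $Z_j$ is $\mathcal I_j$-measurable, a tuple with an isolated position contributes zero.

Every other tuple has a set of $h$ positions such that each remaining position is joined to one of them. To find it, two-color a spanning forest, take the smaller color class, and enlarge it to size $h$. There are at most $4^h$ sets of $h$ positions. Therefore
$$
ES^p\le4^hE\sum_{j_1,\dots,j_h}\Big(\prod_{l\le h}w_{j_l}\zeta_{j_l}\Big)(V_{j_1}+\dots+V_{j_h})^h
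\le(2p)^hE\Big[V^{h-1}\sum_jw_j\zeta_jV_j^h\Big],
$$
where the last step uses $(\sum_{l\le h}x_l)^h\le h^{h-1}\sum_lx_l^h$.

Let $V_*=(d\sum_jw_jV_j^q)^{1/q}$, so that $\|V_*\|_q\le2a$. If $V_*>0$, then $V_j^h\le V_*^h(1+(V_j/V_*)^q)$, and so
$$
\sum_jw_j\zeta_jV_j^h\le V_*^h(V+2/d).
$$
This also holds when $V_*=0$. Hence $ES^p\le(2p)^hE[(V+2/d)^hV_*^h]$. The Cauchy–Schwarz inequality, (A.3) and $\kappa\ge pq/d$ yield
$$
\|S\|_p\le2a\sqrt{p/\kappa}\le48\sqrt{p\kappa}\,s+10\sqrt{q/d}.
$$

*Step 3: closing the inequality.* Split $D_i=\sum_jw_j(Y_j-EY_j)$ into the sum $D'$ over $j\sim i$ and the sum $D''$ over $j\not\sim i$. In each sum, the terms $w_j(Y_j^0-EY_j^0)$ contribute at most $2\sqrt{q/d}$ in $L^q$, by Lemma D.1(a).

The remainder of $D''$ is $S$. The remainder of $D'$ is at most $V_i$ in absolute value. Because $p\ge4$ and $pq/d\le\kappa\le1$, we have $a\le12\sqrt{p\kappa}\,s+3\sqrt{q/d}$. Thus
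$$
\|D_i\|_p\le\|D'\|_q+\|D''\|_p\le\sigma:=60\sqrt{p\kappa}\,s+17\sqrt{q/d}.
$$
Since $D''$ is independent of $\mathcal I_i$, Lemma A.1 and the conditional Minkowski inequality give
$$
M_i\le b+2L\Big(E[|D'|^q\mid\mathcal I_i]^{1/q}+\|D''\|_p\Big).
$$
Taking $L^q$ norms and maximizing over $i$ gives $s\le b+2L\sigma$. The condition $240L\sqrt{p\kappa}\le1$ implies $2L\sigma\le s/2+34L\sqrt{q/d}$. Consequently,
$$
s\le2b+68L\sqrt{q/d},\qquad 2L\sigma\le b+68L\sqrt{q/d}.
$$
By Lemma A.2(b), with probability at least $1-\alpha$, we have $T\le H+1/d+2s+2L\sigma\le H+\lambda$. ∎

**Proof of Theorem 2.2.** The first claim is the triangle inequality.

For (a), use (U) with the smallest even $q$ for which $\gamma\le2/(1+L)$. Then $q$ is at most a constant multiple of $\ln(Kd)$. The row sums of $\gamma\mathbf A$ are at most $2L/(1+L)<1$, and $\omega_i\le d^{-1/2}$. Hence
$$
\max_i\bar s_i\le\frac{1+L}{1-L}\Big(b+2L\sqrt{q/d}+L/d\Big).
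$$

For (b), use (O). There is $C'\ge1$, depending only on $\alpha$, such that $p\le C'\ln(eK)$ and $q\le C'\ln(eKd)$. Take $\kappa=\max\{\epsilon/\ln(eK),\,pq/d\}$. Then $p\kappa\le C'^3\epsilon$, so the conditions of (O) hold when $\epsilon$ is small enough. Finally, $\ln(eKd)\le3\ln(Kd)$ for $d\ge2$. ∎

### B. Proof of Theorem 2.3

*Step 1: a reference profile.* We choose distributions $\nu_j$ on $A$, write $\nu_{-i}=\prod_{j\ne i}\nu_j$, and let $Y_i^0$ be the best response to $\nu_{-i}$ at the shock $\eta_i$. It is almost surely unique by the gap condition.

In case (a), let $\nu_j$ be the law of $Y_j$. In case (b), choose $(\nu_j)$ so that each $Y_j^0$ has law $\nu_j$. Such a choice exists by Brouwer's theorem. Indeed, a unique best response is locally constant in $\nu_{-i}$, so its law is continuous by dominated convergence.

Put $\Gamma_i=\operatorname{gap}_i(\nu_{-i},\eta_i)$ and $M_i=\Gamma_i1\{Y_i\ne Y_i^0\}$. Define
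$$
D_i(\eta)=\max_{a,a'}\big|u_i(a,Y_{-i};\eta)-u_i(a',Y_{-i};\eta)-u_i(a,\nu_{-i};\eta)+u_i(a',\nu_{-i};\eta)\big|.
$$
Let $\eta_i'$ be a copy of $\eta_i$ independent of everything else, and set
$$
s_i=b_i+\max\{\|D_i(\eta_i)\|_q,\|D_i(\eta_i')\|_q\}.
$$
Assumption 2.3, applied to the $\mathcal I_i$-measurable action $Y_i^0$, gives $M_i\le b_i+E[\Lambda_iD_i(\eta_i)\mid\mathcal I_i]$. As in Lemma A.1, $\|M_i\|_q\le K^{1/q}s_i$.

*Step 2: $s\le\bar s$.* McDiarmid's (1989) inequality states that a function $f$ of independent variables, with coordinatewise variations at most $c_{ij}$, satisfies
$$
P(|f-Ef|>x)\le2\exp(-2x^2/\|c_i\|_2^2).
$$
Integration gives $\|f-Ef\|_q\le\sqrt q\,\|c_i\|_2$. In case (a), apply this conditionally on $\eta_i$ or $\eta_i'$, and sum the $q$-th moments over the at most $k^2$ pairs $(a,a')$. This gives $s_i\le b_i+h_i$.

In case (b), the same bound $h_i$ applies to $D_i^0(\eta)$, defined with $Y^0_{-i}$ in place of $Y_{-i}$. Moreover,
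$$
D_i(\eta)\le D_i^0(\eta)+\sum_jc_{ij}1\{Y_j\ne Y_j^0\}.
$$
The sum vanishes if $c_i=0$. Otherwise, take $r_j>s_j$ and define $\tau$ as in case (U), with weights $c_{ij}/\|c_i\|_1$. We have
$$
1\{Y_j\ne Y_j^0\}\le1\{\Gamma_j\le\tau r_j\}+1\{M_j>\tau r_j\}.
$$
Apply the gap condition, (A.2), and Lemma D.1(a) for the variables $-\Gamma_j/r_j$. The $L^q$ norm of the sum is then at most $\gamma(\mathbf Cr)_i+2h_i+\|c_i\|_1/d$. Letting $r\downarrow s$ and inverting $I-\gamma\mathbf C$ gives $s\le\bar s$.

*Step 3: coverage.* Let $t_i=\gamma\bar s_i$, and let $(g_i)$ be one of the $2m$ families $(g_{i\ell})$ and $(1-g_{i\ell})$. The variables $\tilde g_i=\max\{g_i(Y_i^0),1\{\Gamma_i\le t_i\}\}$ are independent, lie in $[0,1]$, and satisfy
$$
g_i(Y_i)\le\tilde g_i+1\{M_i>t_i\},\qquad E\tilde g_i\le Eg_i(Y_i^0)+t_i .
$$
At the shock $\eta_i'$, the best responses to $Y_{-i}$ and to $\nu_{-i}$ agree whenever $\operatorname{gap}_i(\nu_{-i},\eta_i')>D_i(\eta_i')$. Hence
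$$
Eg_i(Y_i^0)-\sum_ag_i(a)G_{ia}(Y_{-i})\le t_i+P(D_i(\eta_i')>t_i\mid Y).
$$
By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$,
$$
T\le H+\frac2n\sum_it_i+\frac1n\sum_i\big(1\{M_i>t_i\}+P(D_i(\eta_i')>t_i\mid Y)\big).
$$
The last average has mean at most $2K\gamma^{-q}=\alpha/(2d)$. It therefore exceeds $1/d$ with probability at most $\alpha/2$. ∎

### C. Proof of Theorem 3.1

Unless stated otherwise, a player sees only her own shock, has correct beliefs, and best responds, choosing 1 when indifferent. All signs introduced below are uniform on $\{-1,1\}$ and independent of each other and of the shocks. No player's payoff depends on a follower's action.

**Lemma C.1.** *Fix the play of the non-followers, and let $S$ be a sign. Suppose that a follower's subjective expectation of $\beta(\bar Y_i-\mu)$ is $0$ when she sees only her shock, and $aS$ when she also sees $S$, where $0<a\le1/2$. Then the design has ambiguity $a$.*

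*Proof.* At $\theta=a/2$, show $S$ to follower $i$ exactly when $\theta+\eta_i\ge0$. Her best response is
$$
1\{\theta+\eta_i+\min(aS,0)\ge0\}=1\{\eta_i+aS/2\ge0\}.
$$
At $\theta=-a/2$, show $S$ to her exactly when $\theta+\eta_i<0$. Her best response is
$$
1\{\theta+\eta_i+\max(aS,0)\ge0\}=1\{\eta_i+aS/2\ge0\}.
$$
The two action profiles coincide. ∎

**Proof of part (i).** Ambiguity $b$ is immediate. Let all players be followers with $\beta=0$. Then $Y_i=1\{\eta_i\ge0\}$ satisfies Assumption 2.2 at both $\theta=0$ and $\theta=b$. Since we may choose the better of two designs, it remains to obtain the second term with exact best responses.

Let $\beta=\min(L,1/4)$. Introduce $d$ players, called *coins*, with $u_i=\eta_i$ and any admissible weights. Let $U$ be their average action minus $1/2$. For an integer $1\le h\le d$, put
$$
x=\tfrac16\sqrt{h/d},\qquad B=\{U\ge x\}.
$$
We claim that $P(B)\ge11^{-h}$. Split the coins into $h$ blocks, each of size at least $d/(2h)$. A sum of $l$ independent signs has fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32>1/11$. If this happens for the signs $2Y_j-1$ in every block, then $U\ge\sqrt{h/(32d)}\ge x$. This proves the claim.

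*The case $K\ge d$.* Take $h=\lfloor\log_{11}K\rfloor$. All other players are followers who weight the coins equally, with $\mu=1/2$. Let $\bar x=E[U\mid B]\in[x,1/2]$.

At $\theta=-\beta\bar x$, give each follower the belief $\Lambda_i=1_B/P(B)\le K$. At $\theta=\beta\bar x$, use the event $\{U\le-x\}$ instead. In both cases, $Y_i=1\{\eta_i\ge0\}$. The ambiguity is $2\beta x$, and $h\ge\frac14\log_{11}(Kd)$, as required.

*The case $K<d$.* We use correct beliefs throughout. Take
$$
h=\lfloor\tfrac14\log_{11}d\rfloor\ge\tfrac1{16}\log_{11}(Kd),\qquad\delta=\beta^2x/2 .
$$
Then $P(B)\ge d^{-1/4}\ge x\ge\delta$.

Add $d$ groups of $d$ *intermediaries*, who weight the coins equally. Add $d$ *hubs*, where hub $j$ weights group $j$ equally. Intermediaries and hubs have $u_i=\beta(\bar Y_i-1/2)+\eta_i$. The remaining players, at least $n/2$ of them, are followers who weight the hubs equally.

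Let $S$ be a sign, and define
$$
A_j=\{S=1,\ -\delta\le\eta_j<0\}
$$
for hub $j$. Thus $P(A_j)=\delta/2\le P(A_j^c)P(B)$. Besides their own shocks, the hubs see $S$, and the members of group $j$ see whether $A_j\cup B$ occurs.

Let $W_j$ be group $j$'s posterior mean of $U$. Since $A_j$ is independent of the coins and $EU=0$, the value of $W_j$ on $A_j\cup B$ is
$$
x_+=\frac{P(A_j^c)\,E[U1_B]}{P(A_j)+P(A_j^c)P(B)}\ge\frac x2 .
$$
A member $l$ of the group chooses $1\{\beta W_j+\eta_l\ge0\}$. Hub $j$'s expected gain is therefore $\eta_j+\beta^2E[W_j\mid S,\eta_j]$.

The conditional expectation equals $x_+$ on $A_j$ and a constant $x_0$ on $A_j^c$. Since $EW_j=0$, we have $x_0<0$. On $A_j$, the hub's expected gain is at least $-\delta+\beta^2x/2=0$. Because $A_j\subset\{\eta_j<0\}$, her best response is
$$
Y_j=1_{A_j}+1\{\eta_j\ge-\beta^2x_0\}.
$$
Let $\mu$ be the mean of this action. For a follower, it follows that $E[\bar Y_i-\mu\mid S]=\delta S/2$. Lemma C.1 gives ambiguity
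$$
\frac{\beta\delta}{2}=\frac{\beta^3}{24}\sqrt{h/d}. \qquad ∎
$$

**Proof of part (ii).** Form $J$ groups of $d+1$ hubs, each with $u_i=\bar Y_i-1/2+\eta_i$. The remaining players are followers with $\beta=1/4$ and $\mu=1/2$. Every player puts weight $1/(Jd)$ on each of $d$ members of every group, excluding herself.

Let $S_1,\dots,S_J$ be signs. A hub in group $g$ sees her shock and $S_g$, chooses $(1+S_g)/2$, and holds the belief
$$
\Lambda=2^{J-1}1\{S_1=\dots=S_J\}\le K.
$$
This variable has conditional mean one given her information. Her subjective expected gain is $S_g/2+\eta_i$, so her action is a best response.

Apply Lemma C.1 with $S=S_1$. Give a follower the belief $\Lambda$ when she sees $S_1$, and correct beliefs otherwise. The hypothesis of the lemma holds with $a=1/8$.

Finally, let the equivalence classes of $\sim$ be group 1 together with the followers, and each other group separately. Information is independent across classes, and each class has weight $1/J$ in every neighborhood. The overlap is therefore at most $1/J$. ∎

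### D. Auxiliary Results

The following bounds use standard empirical process arguments. We include proofs to fix the constants.

**Lemma D.1.** *Let $X_1,\dots,X_n$ be independent real random variables, let $a_j\ge0$, and let $q\ge2$ be even.*

*(a) The variable*
$$
\Xi=\sup_x\Big|\sum_ja_j\big(1\{X_j\ge x\}-P(X_j\ge x)\big)\Big|
$$
*satisfies $\|\Xi\|_q\le2\sqrt q\,\|a\|_2$. It also bounds the corresponding sums with strict inequalities.*

*(b) Suppose that $a_j\le1/d$ and $P(|X_j|\le t)\le2t$ for all $j$ and $t\ge0$. Then*
$$
R=\sup_{t\ge0}\Big(\sum_ja_j1\{|X_j|\le t\}-6t\|a\|_1\Big)
$$
*satisfies $\|R\|_q\le(q+3)/d$.*

*Proof.* (a) Let $\varepsilon_j$ be independent signs, independent of the $X_j$. By symmetrization,
$$
E\Xi^q\le2^qE\sup_x\Big|\sum_j\varepsilon_ja_j1\{X_j\ge x\}\Big|^q .
$$
Given the $X_j$, each sum is a partial sum of the $\varepsilon_ja_j$, taken in decreasing order of $X_j$. By Lévy's inequality, the tail probability of the largest absolute partial sum is at most twice that of the full sum. Khintchine's inequality gives $E(\sum_j\varepsilon_ja_j)^q\le(q-1)!!\,\|a\|_2^q$. The bound follows because $2(q-1)!!\le q^{q/2}$. The claim about strict inequalities follows by taking limits from the right.

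(b) We may assume that $\|a\|_1>0$. For integers $l\ge0$, let
$$
t_l=\frac{l}{2d\|a\|_1},\qquad N_l=d\sum_ja_j1\{|X_j|\le t_l\}.
$$
The variable $N_l$ is a sum of independent terms in $[0,1]$, with mean at most $l$. Hence $Ee^{N_l}\le e^{(e-1)l}\le e^{2l}$.

If $dR>x$, then the inequality is witnessed by some $t\in[t_{l-1},t_l]$ with $l\ge1$, and so $N_l>x+3(l-1)$. Therefore
$$
P(dR>x)\le\sum_{l\ge1}e^{2l-x-3(l-1)}\le e^{3-x}.
$$
Since $R\ge0$, comparison with a standard exponential variable gives $\|dR\|_q\le3+(q!)^{1/q}\le3+q$. ∎
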